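\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\RR}{\mathbb R}
\newcommand{\fR}{\mathfrak R}
\newcommand{\intN}{\operatorname{int}(\mathcal N)}
\DeclareMathOperator{\range}{range}

\title{Convergence of natural policy gradient flows\\ from a single Bellman estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

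\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence rates of M\"uller and Mont\'ufar for natural policy gradient (NPG) flows in finite discounted Markov decision processes. We show that along the unregularized flow, the gradient of the potential that defines the geometry stays within bounded distance of $tA^\ast$, where $A^\ast$ is the optimal advantage function. This follows by integrating the flow equation and taking a maximum over actions. Global existence and all unregularized rates can be read off from this estimate, together with matching lower bounds and without assuming a unique optimal policy. The optimality gap is $\Theta(e^{-\delta t})$ for both Kakade's and Morimura's metric, where $\delta$ is the advantage gap, and $\Theta(t^{-1/(\sigma-1)})$ for the $\sigma$-metrics with any $\sigma>1$. For regularization strength $\lambda>0$, integrating the flow gives the rate $O(e^{-2\lambda t})$.
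\end{abstract}

\section{Introduction}

Natural policy gradient (NPG) methods maximize the reward $R$ of a Markov decision process (MDP) over parametrized policies $\pi_\theta$ by preconditioning the gradient with the Gram matrix $G$ of a Riemannian metric. In continuous time they read
\[
\partial_t\theta(t)=G(\theta(t))^+\nabla R(\theta(t)).
\]
The two best known metrics are due to Kakade~\cite{kakade} and to Morimura et al.~\cite{morimura}. M\"uller and Mont\'ufar~\cite{MM} observed that both are Hessian metrics of convex potentials $\phi$ on the polytope of state-action frequencies $\eta$, where the reward is linear. They also introduced the $\sigma$-NPGs, which contain Morimura's as the case $\sigma=1$.

Their main convergence result \cite[Theorems 25 and 26]{MM} assumes that every policy visits every state and that the maximizer is unique. It states that the optimality gap is $O(e^{-ct})$ for some $c>0$ along Kakade's and Morimura's flows, and $O(t^{-1/(\sigma-1)})$ along the $\sigma$-NPG flow for $\sigma\in(1,2)$. We derive all of these rates from the estimate
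\begin{equation}\label{eq:intro}
\sup_{t\ge0}\,\lVert\nabla\phi(\eta(t))-tA^\ast\rVert_\infty<\infty,
\end{equation}
where $A^\ast$ is the optimal advantage function. The reason for~\eqref{eq:intro} is that the Lagrange multipliers of the integrated flow solve the Bellman optimality equation for the reward $tr$ up to an error that is bounded in $t$. The entries of $\nabla\phi$ are logarithms or powers of probabilities, so solving~\eqref{eq:intro} for these probabilities gives the rates.

\paragraph{Contributions}
We work in the setting of~\cite{MM} and use none of its results. Beyond linear algebra and calculus, we need only Banach's fixed point theorem and the existence and uniqueness of maximal solutions of smooth ODEs.
\begin{itemize}
\item We prove global existence and the unregularized rates by one argument for all of these geometries (Lemma~\ref{lem:key} and Theorem~\ref{thm:main}). It involves no Bregman divergence or other Lyapunov function, no preliminary convergence result, and no localization near a maximizer.
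\item The argument proves more than \cite[Theorems 25 and 26]{MM}. It needs no uniqueness assumption, identifies the exponent $c$, and gives lower bounds of the same order. It also covers $\sigma\ge2$, where~\cite{MM} observed the rate $t^{-1/(\sigma-1)}$ numerically.
\item We recover the companion results for regularized flows \cite[Theorem 27, Corollaries 30 and 31]{MM}, with exponent $2\lambda$ in place of any $c<\lambda$ (Theorem~\ref{thm:reg} and Corollary~\ref{cor:reg}).
\end{itemize}

\paragraph{Related work}
The proof in~\cite{MM} adapts the theory of Alvarez, Bolte and Brahic~\cite{ABB}. It first obtains well-posedness and an $O(t^{-1})$ rate. It then bounds the Bregman divergence by a power of the optimality gap near the maximizer, solves a differential inequality, and converts the divergence back into reward. The two comparisons between divergence and reward depend on the geometry.

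For Morimura's flow, M\"uller, \c{C}ayc\i{} and Mont\'ufar~\cite{MCM} made this approach quantitative and removed the uniqueness assumption. Their exponent is at most $\delta$, and their experiments indicate that it is not always tight. The simplest earlier proof we know for this case is Weed's analysis of entropy-penalized linear programs~\cite{weed}, which makes a result of Cominetti and San Mart\'in~\cite{CSM} explicit. It combines the $O(t^{-1})$ rate, a decomposition into vertices and three inequalities specific to the entropy. These works cover general linear programs, as do the asymptotic analyses of dual trajectories for $\sigma=1$ in~\cite{CSM} and for $\sigma=2$ in~\cite{AM}.

For Kakade's flow, M\"uller and \c{C}ayc\i~\cite{MC} proved upper and lower bounds with the exponent $\delta$ that match up to a polynomial factor. Like the discrete-time analysis of Khodadadian et al.~\cite{khodadadian}, their proof bootstraps from the $O(t^{-1})$ rate. Sharp asymptotic rates in discrete time are given in~\cite{LLW,phiupdate}, and an analysis of increasing step sizes through Bellman operators in~\cite{NC}. For Kakade's NPG with entropy regularization we refer to~\cite{cen,kerimkulov}; a discrete-time counterpart of the exponent $2\lambda$ appears in~\cite{LLW}.

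Both ingredients of our proof are known. The integrated flow equation is the central path property of Hessian gradient flows~\cite{ABB}, which is also used in~\cite{MCM,MC}. Lemma~\ref{lem:key} is a form of the classical estimate of a value function by its Bellman residual~\cite{puterman,WB}. For Kakade's metric it amounts to the softmax formula for regularized optimal policies, combined with the standard bound between regularized and unregularized value functions~\cite{neu,geist}. For the state-action entropy, Pacchiano et al.~\cite{pacchiano} bound the dual variables in the maximum norm in their analysis of relative entropy policy search. What we add is the observation that such a bound, centered at the optimal value function, holds uniformly in time for all of these geometries and already contains the whole convergence theorem.

\paragraph{Notation}
We write $\Delta_{\cS}$ for the probability distributions on $\cS$ and $\Delta_{\cA}^{\cS}$ for the Markov kernels from $\cS$ to $\cA$. Inner products, orthogonality and $\lVert\cdot\rVert$ are Euclidean, and $\lVert\cdot\rVert_\infty$ is the maximum norm. A pseudo inverse of $G$ is any matrix $G^+$ with $GG^+G=G$. The Bregman divergence of $\phi$ is $D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. Finally, $f=\Theta(g)$ means that $f=O(g)$ and $g=O(f)$ as $t\to\infty$.

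\section{Markov decision processes}\label{sec:mdp}

This section and the next contain standard material, with proofs for completeness. Fix finite sets $\cS$ of states and $\cA$ of actions, transition probabilities $\alpha(s'|s,a)$, a reward vector $r\in\RR^{\cS\times\cA}$, an initial distribution $\mu\in\Delta_\cS$ and a discount factor $\gamma\in(0,1)$. A policy $\pi\in\Delta_\cA^\cS$ has the \emph{state-action frequency} and \emph{reward}
\[
\eta^\pi(s,a)\coloneqq(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb P^{\pi,\mu}(s_k=s,a_k=a),
\qquad R(\pi)\coloneqq\langle r,\eta^\pi\rangle .
\]
Let $\cN\coloneqq\{\eta^\pi:\pi\in\Delta_\cA^\cS\}$, and write $\rho(s)\coloneqq\sum_a\eta(s,a)$ for the state marginal of a vector $\eta$. Define a linear map $B\colon\RR^\cS\to\RR^{\cS\times\cA}$ and an affine space $\cL$ by
\[
(Bu)(s,a)\coloneqq u(s)-\gamma\sum_{s'}\alpha(s'|s,a)u(s'),
\qquad
\cL\coloneqq\{\eta:B^\top\eta=(1-\gamma)\mu\}.
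\]
The tangent space of $\cL$ is $T\cL=\ker(B^\top)$, so $(T\cL)^\perp=\range(B)$.

\begin{proposition}[State-action polytope, \cite{derman}]\label{prop:polytope}
We have $\cN=\cL\cap\RR_{\ge0}^{\cS\times\cA}$. The map $\pi\mapsto\eta^\pi$ is smooth, and if $\eta\in\cN$ factorizes as $\eta(s,a)=\rho(s)\pi(a|s)$, then $\eta=\eta^\pi$.
\end{proposition}
\begin{proof}
Every $\eta\ge0$ factorizes in this way. With the stochastic matrix $p_\pi(s,s')=\sum_a\pi(a|s)\alpha(s'|s,a)$, the condition $\eta\in\cL$ becomes $(I-\gamma p_\pi^\top)\rho=(1-\gamma)\mu$. The unique solution $\rho=(1-\gamma)\sum_k\gamma^k(p_\pi^\top)^k\mu$ is smooth in $\pi$ and is the state marginal of $\eta^\pi$.
\end{proof}

As in~\cite{MM}, the following assumption is in force throughout.

\begin{assumption}[Positivity]\label{ass:pos}
Every $\eta\in\cN$ has $\rho(s)>0$ for all $s\in\cS$.
\end{assumption}

Since $\cN$ is compact, there is $\rho_{\min}>0$ with $\rho(s)\ge\rho_{\min}$ for all $\eta\in\cN$ and $s\in\cS$. By Proposition~\ref{prop:polytope}, conditioning $\pi(a|s)=\eta(s,a)/\rho(s)$ is a diffeomorphism from $\intN\coloneqq\cL\cap\RR_{>0}^{\cS\times\cA}$ onto the set of strictly positive policies.

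\begin{proposition}[Optimal advantage, see \cite{puterman}]\label{prop:adv}
There is $A^\ast\in r+\range(B)$ with $\max_aA^\ast(s,a)=0$ for all $s$. With $R^\ast\coloneqq\max_\pi R(\pi)$, it satisfies
\begin{equation}\label{eq:gap}
R^\ast-\langle r,\eta\rangle=\sum_{s,a}\lvert A^\ast(s,a)\rvert\,\eta(s,a)\qquad\text{for all }\eta\in\cN.
\end{equation}
\end{proposition}
\begin{proof}
The map $V\mapsto\max_a\big(r(\cdot,a)+\gamma\sum_{s'}\alpha(s'|\cdot,a)V(s')\big)$ is a $\gamma$-contraction for $\lVert\cdot\rVert_\infty$. Let $V^\ast$ be its fixed point and put $A^\ast\coloneqq r-BV^\ast$, so that $\max_aA^\ast(s,a)=0$. For $\eta\in\cN$ we get $\langle r,\eta\rangle=(1-\gamma)\langle V^\ast,\mu\rangle-\sum_{s,a}\lvert A^\ast(s,a)\rvert\eta(s,a)$. The last sum vanishes for a policy that only takes actions with $A^\ast(s,a)=0$, hence $R^\ast=(1-\gamma)\langle V^\ast,\mu\rangle$.
\end{proof}

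If $A^\ast=0$, then every policy is optimal. Otherwise we define the \emph{advantage gap}
\[
\delta\coloneqq\min\{\lvert A^\ast(s,a)\rvert:A^\ast(s,a)\ne0\}>0 .
\]

\section{Natural policy gradient methods}\label{sec:npg}

Following~\cite{MM}, we describe each method by a convex function on state-action space.

\begin{definition}[Hessian NPG]
A \emph{potential} is a function $\phi\in C^2(\RR_{>0}^{\cS\times\cA})$ whose Hessian is positive definite on $T\cL$ at every point of $\intN$. A differentiable parametrization $\theta\mapsto\pi_\theta$ by strictly positive policies is \emph{regular} if the Jacobian $J_\theta$ of $\theta\mapsto\eta_\theta\coloneqq\eta^{\pi_\theta}$ has range $T\cL$ for every $\theta$. The NPG of $\phi$ is the one with Gram matrix $G(\theta)\coloneqq J_\theta^\top\nabla^2\phi(\eta_\theta)J_\theta$.
\end{definition}

\subsection{Kakade's natural policy gradient}

The negative conditional entropy and its gradient are
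\begin{equation}\label{eq:gradC}
\phi_C(\eta)\coloneqq\sum_{s,a}\eta(s,a)\log\frac{\eta(s,a)}{\rho(s)},
\qquad
\nabla\phi_C(\eta)(s,a)=\log\pi(a|s).
\end{equation}
Let $\dot\rho$ and $\dot\pi$ be the derivatives of $\rho$ and $\pi$ in a direction $v\in T\cL$. Since $v=\dot\rho\pi+\rho\dot\pi$ and $\sum_a\dot\pi(a|s)=0$, we have
\[
v^\top\nabla^2\phi_C(\eta)v=\sum_{s,a}v(s,a)\frac{\dot\pi(a|s)}{\pi(a|s)}=\sum_s\rho(s)\sum_a\frac{\dot\pi(a|s)^2}{\pi(a|s)} .
\]
The right side is Kakade's metric~\cite{kakade}. It is positive for $v\ne0$ because conditioning is a diffeomorphism. Thus $\phi_C$ is a potential and its NPG is Kakade's, as found in \cite[Theorem 11]{MM}.

\subsection{Morimura's and \texorpdfstring{$\sigma$}{sigma}-natural policy gradients}

For $\sigma\ge1$, let $\phi_\sigma(\eta)$ be the sum over the entries $x$ of $\eta$ of $x\log x$ if $\sigma=1$, of $-\log x$ if $\sigma=2$, and of $x^{2-\sigma}/((2-\sigma)(1-\sigma))$ otherwise. Then
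\begin{equation}\label{eq:gradsigma}
\nabla\phi_\sigma(\eta)(s,a)=f_\sigma(\eta(s,a)),
\qquad
f_\sigma(x)\coloneqq\begin{cases}1+\log x&\text{if }\sigma=1,\\ -x^{1-\sigma}/(\sigma-1)&\text{if }\sigma>1.\end{cases}
\end{equation}
The Hessian is diagonal with entries $\eta(s,a)^{-\sigma}$, so $\phi_\sigma$ is a potential. Its NPG is the \emph{$\sigma$-NPG}. For $\sigma=1$ the Hessian is the Fisher metric, which gives Morimura's NPG~\cite{morimura}.

\section{Convergence of natural policy gradient flows}\label{sec:flows}

\paragraph{Reduction to state-action space}
For $\lambda\ge0$ let $\fR_\lambda(\eta)\coloneqq\langle r,\eta\rangle-\lambda\phi(\eta)$. By definition, a curve in $\intN$ solves the gradient flow of $\fR_\lambda$ in the Hessian metric of $\phi$ if $\nabla^2\phi(\eta)\partial_t\eta-\nabla\fR_\lambda(\eta)$ is orthogonal to $T\cL$, that is, if
\begin{equation}\label{eq:flow}
\partial_t\nabla\phi(\eta(t))+\lambda\nabla\phi(\eta(t))\in r+\range(B)=A^\ast+\range(B).
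\end{equation}
The theorems of~\cite{MM}, and ours, are stated for this flow. They apply to every solution of $\partial_t\theta=G(\theta)^+\nabla_\theta\fR_\lambda(\eta_\theta)$ with a regular parametrization. Indeed, positive definiteness gives $\ker(G)=\ker(J_\theta)$, so $\range(G)=\range(J_\theta^\top)$ contains $\nabla_\theta\fR_\lambda(\eta_\theta)=J_\theta^\top\nabla\fR_\lambda(\eta_\theta)$. Therefore
\[
J_\theta^\top\nabla^2\phi(\eta_\theta)\,\partial_t\eta_\theta=G(\theta)\,\partial_t\theta=J_\theta^\top\nabla\fR_\lambda(\eta_\theta),
\]
which is~\eqref{eq:flow} because $\range(J_\theta)=T\cL$.

\subsection{Convergence of unregularized flows}

The following lemma is the only estimate we need. It does not involve the potential.

\begin{lemma}[Bellman estimate]\label{lem:key}
Let $\tau\ge0$ and $y,z\in\RR^{\cS\times\cA}$ satisfy $y\in z+\tau A^\ast+\range(B)$, and suppose that $\lvert\max_ay(s,a)\rvert\le M$ for all $s$. Then
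\[
\lVert y-\tau A^\ast\rVert_\infty\le\frac{2(M+\lVert z\rVert_\infty)}{1-\gamma}.
\]
\end{lemma}
\begin{proof}
Write $y=z+\tau A^\ast+Bu$. By the definition of $B$,
\begin{equation}\label{eq:residual}
\big\lvert y(s,a)-\big(u(s)+\tau A^\ast(s,a)\big)\big\rvert\le\lVert z\rVert_\infty+\gamma\lVert u\rVert_\infty\qquad\text{for all }s,a .
\end{equation}
The maxima over $a$ of the two terms on the left are $\max_ay(s,a)$ and $u(s)$, and they differ by at most the same bound. Hence $\lVert u\rVert_\infty\le M+\lVert z\rVert_\infty+\gamma\lVert u\rVert_\infty$, that is, $\lVert u\rVert_\infty\le(M+\lVert z\rVert_\infty)/(1-\gamma)$. The claim follows since~\eqref{eq:residual} gives $\lVert y-\tau A^\ast\rVert_\infty\le\lVert z\rVert_\infty+(1+\gamma)\lVert u\rVert_\infty$.
\end{proof}

The lemma applies to $y=\nabla\phi(\eta)$ because in every state some action has probability at least $1/\lvert\cA\rvert$. Thus $\max_a\pi(a|s)\in[1/\lvert\cA\rvert,1]$ and $\max_a\eta(s,a)\in[\rho_{\min}/\lvert\cA\rvert,1]$. As $\log$ and $f_\sigma$ are increasing, \eqref{eq:gradC} and~\eqref{eq:gradsigma} give
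\begin{equation}\label{eq:M}
\big\lvert\max_a\nabla\phi(\eta)(s,a)\big\rvert\le M\qquad\text{for all }\eta\in\intN,\ s\in\cS,
\end{equation}
with $M=\log\lvert\cA\rvert$ for $\phi_C$ and $M=\max\{\lvert f_\sigma(\rho_{\min}/\lvert\cA\rvert)\rvert,\lvert f_\sigma(1)\rvert\}$ for $\phi_\sigma$.

\begin{theorem}[Convergence rates of unregularized NPG flows]\label{thm:main}
Let Assumption~\ref{ass:pos} hold, let $\phi=\phi_C$ or $\phi=\phi_\sigma$ with $\sigma\in[1,\infty)$, and let $\eta_0\in\intN$. Then the flow~\eqref{eq:flow} with $\lambda=0$ has a unique solution $\eta\colon[0,\infty)\to\intN$ with $\eta(0)=\eta_0$, and
\begin{equation}\label{eq:main}
\lVert\nabla\phi(\eta(t))-tA^\ast\rVert_\infty\le C\coloneqq\frac{2(M+\lVert\nabla\phi(\eta_0)\rVert_\infty)}{1-\gamma}\qquad\text{for all }t\ge0 .
\end{equation}
If $A^\ast=0$, the optimality gap vanishes identically. Otherwise
\[
R^\ast-\langle r,\eta(t)\rangle=
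\begin{cases}
\Theta(e^{-\delta t})&\text{for Kakade's and Morimura's NPG},\\
\Theta(t^{-1/(\sigma-1)})&\text{for the $\sigma$-NPG with }\sigma>1 .
\end{cases}
\]
\end{theorem}
\begin{proof}
The gradient field is smooth on $\intN$, so there is a unique maximal solution, defined on some interval $[0,T)$. Integrating~\eqref{eq:flow} gives
\[
\nabla\phi(\eta(t))\in\nabla\phi(\eta_0)+tA^\ast+\range(B),
\]
and Lemma~\ref{lem:key} with~\eqref{eq:M} yields~\eqref{eq:main} on $[0,T)$. So the $(s,a)$ entry of $\nabla\phi(\eta(t))$ equals $-t\lvert A^\ast(s,a)\rvert+b$ for some $b=b(t,s,a)\in[-C,C]$. Solving~\eqref{eq:gradC} and~\eqref{eq:gradsigma} for $\eta$, we find
\begin{equation}\label{eq:entries}
\eta(t)(s,a)=
\begin{cases}
\rho(t)(s)\,e^{b}\,e^{-t\lvert A^\ast(s,a)\rvert}&\text{for }\phi_C,\\
e^{b-1}\,e^{-t\lvert A^\ast(s,a)\rvert}&\text{for }\phi_1,\\
\big((\sigma-1)(t\lvert A^\ast(s,a)\rvert-b)\big)^{-1/(\sigma-1)}&\text{for }\phi_\sigma,\ \sigma>1,
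\end{cases}
\end{equation}
where $\rho(t)(s)\in[\rho_{\min},1]$. On bounded time intervals these entries are bounded away from zero, so the solution stays in a compact subset of $\intN$. Hence $T=\infty$. Inserting~\eqref{eq:entries} into the finite sum~\eqref{eq:gap} gives the rates.
\end{proof}

\begin{remark}[Leading constant]
For $\sigma>1$, the last step of the proof gives more precisely
\[
R^\ast-\langle r,\eta(t)\rangle=\big(1+O(t^{-1})\big)\,\big((\sigma-1)t\big)^{-\frac1{\sigma-1}}\sum_{A^\ast(s,a)\ne0}\lvert A^\ast(s,a)\rvert^{\frac{\sigma-2}{\sigma-1}} .
\]
\end{remark}

\begin{example}
Consider the two-state MDP of~\cite{kakade,MM} with $\gamma=0.9$ and $\mu>0$. Action $a_1$ switches the state and earns nothing. Action $a_2$ keeps the state and earns $2$ in $s_1$ and $1$ in $s_2$. Then $V^\ast=(20,18)$, and the nonzero advantages are $A^\ast(s_1,a_1)=-3.8$ and $A^\ast(s_2,a_2)=-0.8$. From any interior initialization, the optimality gap is $\Theta(e^{-0.8t})$ for both Kakade's and Morimura's flow, and is asymptotic to $2/t$ for $\sigma=2$.
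\end{example}

\subsection{Linear convergence of regularized flows}

For $\lambda>0$, equation~\eqref{eq:flow} is still linear in $\nabla\phi(\eta(t))$. Up to a rescaling of time it is the continuous Newton method, along which the gradient of the objective is well known to decay exponentially. We first treat an arbitrary potential, which includes the Legendre type functions of~\cite{MM}.

\begin{theorem}[Regularized NPG flows]\label{thm:reg}
Let $\phi$ be a potential and $\lambda>0$. Suppose that $\fR_\lambda$ attains its maximum $R_\lambda^\ast$ at a point $\eta^\ast\in\intN$, and let $\eta\colon[0,\infty)\to\intN$ solve~\eqref{eq:flow}. Then there is a constant $K$ such that, for all $t\ge0$,
\[
D_\phi(\eta^\ast,\eta(t))\le Ke^{-2\lambda t}
\qquad\text{and}\qquad
R^\ast_\lambda-\fR_\lambda(\eta(t))\le\lambda Ke^{-2\lambda t}.
\]
\end{theorem}
\begin{proof}
Put $h\coloneqq D_\phi(\cdot,\eta^\ast)$ and $w(t)\coloneqq\nabla\phi(\eta(t))-\nabla\phi(\eta^\ast)$. Stationarity gives $r-\lambda\nabla\phi(\eta^\ast)\perp T\cL$. Hence $R_\lambda^\ast-\fR_\lambda=\lambda h$ on $\intN$, and~\eqref{eq:flow} becomes $\partial_tw+\lambda w\perp T\cL$. Thus $\langle w(t),v\rangle=e^{-\lambda t}\langle w(0),v\rangle$ for all $v\in T\cL$. The choice $v=\eta(t)-\eta^\ast$ yields
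\begin{equation}\label{eq:sym}
D_\phi(\eta^\ast,\eta(t))+h(\eta(t))=\langle w(t),\eta(t)-\eta^\ast\rangle\le e^{-\lambda t}\lVert w(0)\rVert\,\lVert\eta(t)-\eta^\ast\rVert,
\end{equation}
where both terms on the left are nonnegative by convexity.

By Taylor's theorem there is $m>0$ with $h(x)\ge m\lVert x-\eta^\ast\rVert^2$ on a neighborhood $U$ of $\eta^\ast$ in $\intN$. Since $\cN$ is bounded, we can choose $\varepsilon\in(0,1)$ with $\eta^\ast+\varepsilon(\cN-\eta^\ast)\subseteq U$. As $h$ is convex and $h(\eta^\ast)=0$,
\[
h(x)\ge\varepsilon^{-1}h\big(\eta^\ast+\varepsilon(x-\eta^\ast)\big)\ge\varepsilon m\lVert x-\eta^\ast\rVert^2\qquad\text{for all }x\in\intN .
\]
With~\eqref{eq:sym} this gives $\lVert\eta(t)-\eta^\ast\rVert\le e^{-\lambda t}\lVert w(0)\rVert/(\varepsilon m)$. Substituting back into~\eqref{eq:sym} proves both claims with $K=\lVert w(0)\rVert^2/(\varepsilon m)$.
\end{proof}

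For the potentials of Section~\ref{sec:npg}, the Bellman estimate supplies both hypotheses.

\begin{corollary}[Regularized Kakade and $\sigma$-NPG flows]\label{cor:reg}
Let $\phi$ and $\eta_0$ be as in Theorem~\ref{thm:main} and let $\lambda>0$. Then~\eqref{eq:flow} has a unique global solution starting at $\eta_0$, and $\fR_\lambda$ attains its maximum over $\cN$ in $\intN$. In particular, the bounds of Theorem~\ref{thm:reg} hold.
\end{corollary}
\begin{proof}
Multiplying~\eqref{eq:flow} by $e^{\lambda t}$ and integrating along the maximal solution gives
\begin{equation}\label{eq:intreg}
\nabla\phi(\eta(t))\in e^{-\lambda t}\nabla\phi(\eta_0)+\frac{1-e^{-\lambda t}}{\lambda}A^\ast+\range(B).
\end{equation}
By Lemma~\ref{lem:key} and~\eqref{eq:M}, we have $\lVert\nabla\phi(\eta(t))\rVert_\infty\le C+\lVert A^\ast\rVert_\infty/\lambda$. By~\eqref{eq:gradC} and~\eqref{eq:gradsigma}, the entries of $\eta(t)$ are therefore bounded away from zero uniformly in $t$. So the solution is global and has an accumulation point $\eta^\ast\in\intN$ as $t\to\infty$. Passing to the limit in~\eqref{eq:intreg} gives $\lambda\nabla\phi(\eta^\ast)\in r+\range(B)$. Thus $\eta^\ast$ is a critical point, and hence a maximizer, of the concave function $\fR_\lambda$ on $\intN$. It is also a maximizer over $\cN$, since the boundary values of $\fR_\lambda$, which may be $-\infty$, are limits of interior values.
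\end{proof}

\section{Discussion}

In the coordinates $\nabla\phi(\eta)$, the unregularized flows considered here all stay within bounded distance of the same curve $t\mapsto tA^\ast$. Their rates differ only through the scalar function that converts these coordinates back into probabilities. In particular, Kakade's and Morimura's flows have the same exponent, and for a fixed MDP and initialization their optimality gaps agree up to constant factors.

The proof is short because it uses the discounted Bellman equation. For the same reason it does not cover the general linear programs of~\cite{weed,MCM}. The constant $C$ grows like $(1-\gamma)^{-1}$ and enters the linear rates through $e^{C}$, so the bounds allow long initial plateaus. Finally, we have treated flows only. The separate result on locally quadratic convergence in discrete time \cite[Theorem 33]{MM} is not addressed here.

\end{document}
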